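# A Short Proof of the Oracle Property of Penalized Empirical Likelihood for the Sparse Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Zhao (2019) combined a bias-corrected empirical likelihood with a penalty to select variables in the Cox model. This paper gives a short proof that a root-$n$ consistent local maximizer exists, is sparse, and is asymptotically normal. The setting is theirs: independent and identically distributed subjects, a fixed number of covariates, the Andersen–Gill conditions, and their penalty conditions, with the curvature bound holding locally uniformly as their proof requires. Every conclusion is read off from one linear approximation to the gradient of the log empirical likelihood. The bounds on the plug-in residuals are proved directly and allow unbounded covariates. The argument also corrects the published limit of the Lagrange multiplier and the degrees of freedom of the likelihood ratio test.

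**Keywords:** bias-corrected empirical likelihood; Lagrange multiplier; oracle property; score residuals; sparse proportional hazards model; Wilks' theorem

## 1 Introduction

Variables in the model of Cox (1972) are usually selected by penalizing the partial likelihood. Tibshirani (1997) used the LASSO, Fan and Li (2002) the SCAD penalty of Fan and Li (2001), and Zhang and Lu (2007) the adaptive LASSO. The last two methods have the oracle property: they find the zero coefficients and estimate the others as accurately as if the zeros were known.

Empirical likelihood (Owen 1990; Qin and Lawless 1994) provides another criterion. Its penalized form was studied by Tang and Leng (2010), Leng and Tang (2012), Chang *et al.* (2018) and, for censored data, Tang *et al.* (2020). For the Cox model, Sun *et al.* (2009), Zhao and Jinnah (2012) and Zheng and Yu (2013) constructed empirical likelihoods with an estimated baseline hazard. Wang, Wu and Zhao (2019), abbreviated WWZ below, added a penalty. Their main result is the oracle property in their Theorem 2.2, which rests on the convergence rate in their Theorem 2.1.

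The proof of WWZ has five stages. It bounds the Lagrange multiplier, expands the multiplier with a cubic remainder, expands the logarithm, estimates a derivative to obtain sparsity, and finally linearizes and inverts a system of $2p$ equations. Convergence of the plug-in covariance is imported from Zheng and Yu (2013). A general route through the first three stages is Lemma 1 of Hjort *et al.* (2018), which builds on Hjort *et al.* (2009) and is the closest in method to the present paper. It approximates the *value* of the log empirical likelihood under assumed bounds on the estimating functions. An approximation of values with error $o_p(1)$ cannot by itself force a coefficient to be exactly zero, so a derivative estimate is still needed. Chang *et al.* (2018) assume a bound on the summed derivatives of the estimating functions in their sparsity result.

Our aim is to replace all five stages by the single relation

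$$\nabla_u\, l_e(\beta_0+u/\sqrt n)=\xi_n-Iu+o_p(1), \tag{1.1}$$

valid uniformly for bounded $u$. Here $l_e$ is the log empirical likelihood, $\xi_n$ is the normalized Cox score and $I$ is the information matrix. Integrating (1.1) gives the rate, bounding it gives sparsity, and inserting it in the first-order condition gives normality. Its proof uses one algebraic identity and the chain rule, with no Taylor expansion of the logarithm and no block inversion. The residual bounds behind it are proved in full. The only results we import from survival analysis are the classical limits of the partial likelihood score and Hessian, together with Lenglart's inequality.

The rate, the sparsity and the normal limit of the estimator are obtained in the form given by WWZ. Two of their accompanying assertions are false in general and are proved here in corrected form. These are the limit of the multiplier in their Theorem 2.2 and the degrees of freedom in their Theorem 2.3.

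Section 2 sets up the problem and states the theorems. Section 3 treats standard penalties and gives the counterexamples that determine how the statements must be read. Section 4 contains closing remarks, and the Appendix contains the proofs.

## 2 Methodology

We observe independent and identically distributed triples $(N_i,Y_i,x_i)$, $i=1,\dots,n$, on $[0,1]$. The process $N_i$ counts the observed failure of subject $i$ and jumps at most once, and $Y_i$ is the at-risk indicator. The covariate process $x_i(t)\in\mathbb R^p$ is predictable and locally bounded, and $p$ is fixed. Under the Cox model with conditionally independent censoring,

$$M_i(t)=N_i(t)-\int_0^t Y_i e^{x_i^\tau\beta_0}h_0\,ds$$

are orthogonal locally square integrable martingales with $d\langle M_i\rangle=Y_ie^{x_i^\tau\beta_0}h_0\,dt$. Put $\bar N=\sum_iN_i$ and $\bar M=\sum_iM_i$. Integrals without limits are over $[0,1]$, $\tau$ denotes transposition, and a dot denotes a Jacobian.

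With $a^{\otimes0}=1$, $a^{\otimes1}=a$ and $a^{\otimes2}=aa^\tau$, let

$$S^{(r)}(\beta,t)=\frac1n\sum_iY_ix_i^{\otimes r}e^{x_i^\tau\beta},\qquad \alpha^{(r)}=ES^{(r)},\qquad \mu(t)=\frac{\alpha^{(1)}(\beta_0,t)}{\alpha^{(0)}(\beta_0,t)},$$

$$I=\int E\big[(x_1-\mu)^{\otimes2}Y_1e^{x_1^\tau\beta_0}\big]h_0\,dt .$$

Like WWZ, we assume the conditions of Andersen and Gill (1982).

- **(A)** $\int h_0\,dt<\infty$.
- **(B)** For some neighborhood $\mathcal B$ of $\beta_0$, $S^{(r)}\to\alpha^{(r)}$ in probability uniformly on $\mathcal B\times[0,1]$, for $r=0,1,2$.
- **(C)** For some $\delta>0$, $\ \sup_{i,t}\|x_i\|Y_i\,\mathbb I(x_i^\tau\beta_0>-\delta\|x_i\|)=o_p(\sqrt n)$.
- **(D)** On $\mathcal B\times[0,1]$ the $\alpha^{(r)}$ are bounded and are continuous in $\beta$ uniformly in $t$. The function $\alpha^{(0)}$ is bounded away from zero, and its first two derivatives in $\beta$ are $\alpha^{(1)}$ and $\alpha^{(2)}$. The matrix $I$ is positive definite.

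Define the risk-set weights, mean, centered covariates and covariance by

$$\pi_i=\frac{Y_ie^{x_i^\tau\beta}}{nS^{(0)}},\qquad \bar x=\sum_i\pi_ix_i,\qquad \tilde x_i=x_i-\bar x,\qquad V=\sum_i\pi_i\tilde x_i^{\otimes2},$$

with $0/0=0$. The partial likelihood score is $U(\beta)=\sum_i\int\tilde x_i\,dN_i$.

We use two classical results. First, by Theorem 3.2 of Andersen and Gill (1982) and its proof,

$$\xi_n:=n^{-1/2}U(\beta_0)\xrightarrow{d}N(0,I),\qquad -n^{-1}\dot U(\beta_n^*)\xrightarrow{P}I \tag{2.1}$$

for every random $\beta_n^*\xrightarrow{P}\beta_0$. The second limit is therefore uniform on shrinking balls around $\beta_0$. Second, if $m$ is a locally square integrable martingale of any finite dimension with $m(0)=0$, the inequality of Lenglart (1977) gives

$$P\big(\|m(1)\|^2\ge a\big)\le c/a+P\big(\operatorname{tr}\langle m\rangle(1)\ge c\big),\qquad a,c>0. \tag{2.2}$$

### 2.1 Penalized empirical likelihood

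After the Breslow estimator is substituted for the cumulative baseline hazard, the estimating functions of WWZ are

$$W_{ni}(\beta)=\int\tilde x_i\,(dN_i-\pi_i\,d\bar N).$$

These are the score residuals of Lin and Wei (1989). They sum to $U(\beta)$, because $\sum_i\pi_i\tilde x_i=0$. The log empirical likelihood is $l_e(\beta)=-\sum_i\log\{1+\lambda^\tau W_{ni}(\beta)\}$, where $\lambda=\lambda(\beta)$ solves

$$\sum_i\frac{W_{ni}(\beta)}{1+\lambda^\tau W_{ni}(\beta)}=0 \tag{2.3}$$

with all denominators positive. We set $l_e(\beta)=-\infty$ if there is no solution. A solution maximizes the concave function $\lambda\mapsto\sum_i\log(1+\lambda^\tau W_{ni})$, so $l_e$ is well defined and $l_e\le0$.

The penalized criterion is

$$l_p(\beta)=l_e(\beta)-n\sum_{j=1}^pp_n(|\beta_j|).$$

The penalty $p_n=p_{\gamma_n}$ is nonnegative, continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at the origin.

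By a *maximum penalized empirical likelihood estimator* (MPELE) we mean a sequence $\hat\beta$ that is a local maximizer of $l_p$ with probability tending to one and satisfies $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$. This is the object constructed in Appendix A.1 of WWZ. Write $\hat\lambda=\lambda(\hat\beta)$. Their equation $Q_{1n}=0$ is (2.3). Their equation $Q_{2n}=0$ is the first-order condition for $l_p$, which applies to the coordinates with $\hat\beta_j\ne0$.

### 2.2 Asymptotic properties

Suppose that exactly the first $q$ coordinates of $\beta_0$ are nonzero. For $u\in\mathbb R^p$, let $u_{(1)}$ and $u_{(2)}$ be its first $q$ and last $p-q$ coordinates. Call an estimator *sparse* if $P(\hat\beta_{(2)}=0)\to1$. Let $I_1$ be the leading $q\times q$ block of $I$, and put

$$J=\begin{pmatrix}I_1^{-1}&0\\0&0\end{pmatrix},\qquad \Sigma_1=\operatorname{diag}\{p_n''(|\beta_{0j}|):j\le q\}.$$

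Define $b\in\mathbb R^p$ by $b_j=p_n'(|\beta_{0j}|)\operatorname{sgn}\beta_{0j}$ for $j\le q$ and $b_{(2)}=0$. Let $a_n=\max_j|b_j|$. The penalty conditions are as follows.

- **(P1)** $a_n=O(n^{-1/2})$. For each $C$ and each $j\le q$, $p_n''(\theta)\to0$ uniformly for $\big|\theta-|\beta_{0j}|\big|\le C/\sqrt n$.
- **(P2)** There are $\epsilon_n>0$ such that $m_n:=\sqrt n\,\inf_{0<\theta<\epsilon_n}p_n'(\theta)\to\infty$.

The second part of (P1) is the condition $b_n\to0$ of WWZ. They define $b_n$ through $p_n''(|\beta_{0j}|)$, but use it at intermediate points in their (A-9)–(A-10). Example 3.1 shows that this local uniformity cannot be omitted. Condition (P2) follows from their assumptions $\sqrt n\gamma_n\to\infty$ and $\liminf_n\liminf_{\theta\downarrow0}p_n'(\theta)/\gamma_n>0$.

The penalty may also be random and may vary with $j$. In that case (P1) is imposed for $j\le q$ and (P2) for $j>q$, both in probability, and the proofs are unchanged.

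**Theorem 2.1.** *Under (A)–(D) and (P1), an MPELE exists. That is, with probability tending to one $l_p$ has a local maximizer $\hat\beta$, and $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$.*

**Theorem 2.2.** *Assume (A)–(D), (P1) and (P2).*

1. *(Sparsity) A sparse MPELE exists. If $\sqrt n\epsilon_n\to\infty$ in (P2), every MPELE is sparse.*
2. *(Normality of $\hat\beta$) Every sparse MPELE satisfies*
$$\sqrt n\,(I_1+\Sigma_1)\big\{\hat\beta_{(1)}-\beta_{0(1)}+(I_1+\Sigma_1)^{-1}b_{(1)}\big\}\xrightarrow{d}N(0,I_1).$$
3. *(Normality of $\hat\lambda$) Every sparse MPELE satisfies*
$$\sqrt n\,(\hat\lambda-Jb)\xrightarrow{d}N(0,\,I^{-1}-J).$$

**Theorem 2.3.** *Assume (A)–(D), (P1), (P2) and $a_n=o(n^{-1/2})$. Let $L$ be a fixed $l\times p$ matrix with $L\beta_0=0$, and let $r$ be the rank of its first $q$ columns. Then part 1 of Theorem 2.2 also holds for $l_p$ restricted to $\{\beta:L\beta=0\}$. For any sparse MPELE $\hat\beta$ and any sparse restricted MPELE $\tilde\beta$,*

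$$2\{l_p(\hat\beta)-l_p(\tilde\beta)\}\xrightarrow{d}\chi^2_r,$$

*where $\chi_0^2$ is the point mass at zero.*

## 3 Applications and Counterexamples

### 3.1 Standard penalties

The SCAD penalty of Fan and Li (2001) has slope $\gamma_n$ on $(0,\gamma_n]$ and is constant beyond a fixed multiple of $\gamma_n$. If $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$, then (P1) and (P2) hold with $\epsilon_n=\gamma_n$, and eventually $b=0$ and $\Sigma_1=0$. Every MPELE is then sparse, and $\sqrt n(\hat\beta_{(1)}-\beta_{0(1)})\xrightarrow{d}N(0,I_1^{-1})$.

The adaptive LASSO uses $\gamma_n|\beta_j|/|\check\beta_j|$, where $\check\beta$ is the partial likelihood estimator. It satisfies (P1) and (P2) with $\epsilon_n=1$ when $\sqrt n\gamma_n=O(1)$ and $n\gamma_n\to\infty$.

The SCAD case shows why two assertions of WWZ need correction. They give the limiting covariance of $\sqrt n\hat\lambda$ as $DI^{-1}D^\tau$, where $D=I^{-1}-(I+\Sigma)^{-1}$ and $\Sigma=\operatorname{diag}\{p_n''(|\beta_{0j}|):j\le p\}$. For SCAD, with the right derivative used at zero, this covariance vanishes. The true covariance $I^{-1}-J$ has rank $p-q$, so it is nonzero whenever some coefficient is zero. The discrepancy comes from linearizing the first-order condition in coordinates where the penalty has a corner. Part 3 of Theorem 2.2 also reverses the sign of their centering term.

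Likewise, their limit $\chi_l^2$ is correct exactly when $r=l$. This covers $l$ independent restrictions on the nonzero coefficients. For the hypothesis $\beta_p=0$ with $q<p$, however, the statistic tends to zero.

### 3.2 Limits of the statement

Three examples show that the qualifications in Section 2 cannot be dropped. In each of them $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$.

**Example 3.1 (Curvature at one point is not enough).** Take $p=q=1$ and $\beta_0=1$, and add $n(\theta-1)_+^4$ to the SCAD penalty. Eventually $p_n'(1)=p_n''(1)=0$. By (1.1), $\hat u=\sqrt n(\hat\beta-1)$ satisfies $I\hat u+4\hat u_+^3=\xi_n+o_p(1)$ for every MPELE. Its limit is therefore not $N(0,I^{-1})$.

**Example 3.2 (Under (P2) alone, not every MPELE is sparse).** Take $q<p$ and $p_n'(\theta)=\gamma_n(1-n\theta)_+$, which satisfies the conditions of WWZ. At $\check\beta$ the score vanishes, so $l_e$ attains its largest value $0$. With probability tending to one, all $|\check\beta_j|$ exceed $1/n$, and the penalty is constant near $\check\beta$. Thus $\check\beta$ is an MPELE with no zero coordinate.

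**Example 3.3 (The maximizer must be local).** Take one Bernoulli$(1/2)$ covariate, $\beta_0=1$, $h_0=1$, and censoring at time $1$. With probability tending to one there is a failure and there are survivors with both covariate values. These survivors have residuals $W_{ni}(0)$ of opposite signs, so $l_e(0)$ is finite. Choose constants $c_n>0$ with $P\{l_e(0)>-nc_n\}\to1$. Add to SCAD a smooth nondecreasing function equal to $0$ on $[0,1/4]$ and to $c_n$ on $[1/2,\infty)$. Conditions (P1) and (P2) still hold. Yet with probability tending to one, $l_p(0)>l_p(\beta)$ for all $|\beta|\ge1/2$, so no global maximizer is consistent.

## 4 Discussions

Relation (1.1) says that, at the root-$n$ scale, the log empirical likelihood and the log partial likelihood have the same gradient up to $o_p(1)$. This explains why the two penalized estimators share their first-order theory.

The individual devices are familiar. The rescaled dual function in Lemma A.2 is that of Hjort *et al.* (2009, 2018). Differentiation through the multiplier appears in Qin and Lawless (1994) and Chaudhuri *et al.* (2017). The comparison on a large sphere and the comparison of slopes at zero follow Fan and Li (2001, 2002). The saving comes from approximating the gradient first, so that one computation serves every conclusion, and from the direct treatment of the residuals in Lemma A.1. The results are for fixed $p$ and fixed $\beta_0$, and we make no claim about diverging dimension or uniformity in $\beta_0$.

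## A Appendix: Proofs of Theorems

Write $\beta_u=\beta_0+u/\sqrt n$ and $z_i=z_i(u)=n^{-1/2}W_{ni}(\beta_u)$. All $o_p$ and $O_p$ terms are uniform for $u$ and $v$ in any fixed bounded set. They may therefore be evaluated at random arguments of order $O_p(1)$. Since $\sum_iW_{ni}=U$, (2.1) gives

$$\sum_i\dot z_i=-I+o_p(1),\qquad \sum_iz_i=\xi_n-Iu+o_p(1). \tag{A-1}$$

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Under (A)–(D),*

$$\sum_i\|\dot z_i\|=O_p(1),\qquad \max_i\|z_i\|=o_p(1),\qquad \sum_iz_i^{\otimes2}=I+o_p(1).$$

*Proof.* Choose $\eta>0$ so that $\mathcal B$ contains the ball $\|\beta-\beta_0\|\le2\eta$. By (B) and (D), the quantities $S^{(0)}$, $1/S^{(0)}$, $\bar x$ and $V$ are $O_p(1)$ uniformly on this ball and in $t$. Also $\sup_t\|\bar x(\beta_0,t)-\mu(t)\|=o_p(1)$.

*No subject dominates a risk set.* Let $\|\beta-\beta_0\|\le\eta$, $s=\|x_i(t)\|$ and $c=\|\beta_0\|+\eta$. A nonnegative summand is at most the whole sum, so

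$$\pi_ie^{\eta s}\le\frac{S^{(0)}(\beta+\eta x_i/s,\,t)}{S^{(0)}(\beta,t)}=O_p(1).$$

By definition we also have $\pi_i\le e^{cs}/(nS^{(0)})$. Hence, with the supremum taken over these $\beta$,

$$\rho_n:=\sup_{i,t,\beta}\pi_i(1+\|\tilde x_i\|^2)\le O_p(1)\,\sup_{s\ge0}\,(1+s^2)\min\{e^{-\eta s},\,e^{cs}/n\}=o_p(1).$$

*Dependence on $u$.* Since $\nabla_\beta\pi_i=\pi_i\tilde x_i$ and $\bar x$ has Jacobian $V$,

$$n\dot z_i=-\int V\,dN_i+\int\pi_i\,(V-\tilde x_i^{\otimes2})\,d\bar N .$$

Thus $n\|\dot z_i\|\le O_p(1)\{1+\int\pi_i(1+\|\tilde x_i\|^2)\,d\bar N\}$, uniformly in $i$. The integrand is at most $\rho_n$, its sum over $i$ is at most $1+\operatorname{tr}V$, and $\bar N(1)\le n$. Therefore $\max_i\|\dot z_i\|=o_p(1)$ and $\sum_i\|\dot z_i\|=O_p(1)$, which is the first claim. Multiplying these two bounds and using the Cauchy–Schwarz inequality,

$$\sum_i\|z_i(u)-z_i(0)\|^2\le\|u\|^2\int_0^1\sum_i\|\dot z_i(su)\|^2\,ds=o_p(1). \tag{A-2}$$

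*The point $u=0$.* The vectors $w_i=\int(x_i-\mu)\,dM_i$ are independent and identically distributed, and $Ew_i^{\otimes2}=I$ by the martingale isometry. At $\beta_0$ the compensators cancel in $dN_i-\pi_i\,d\bar N$, leaving $dM_i-\pi_i\,d\bar M$. So

$$W_{ni}(\beta_0)-w_i=\int(\mu-\bar x)\,dM_i-\int\pi_i\tilde x_i\,d\bar M .$$

Stack each of the two integrals over $i$ into one vector martingale. The traces of their predictable variations are

$$n\int\|\mu-\bar x\|^2S^{(0)}h_0\,dt\qquad\text{and}\qquad n\int\sum_i\pi_i^2\|\tilde x_i\|^2S^{(0)}h_0\,dt\le n\rho_n\int S^{(0)}h_0\,dt .$$

Both are $o_p(n)$. By (2.2), $\sum_i\|W_{ni}(\beta_0)-w_i\|^2=o_p(n)$. Together with (A-2), this gives

$$\sum_i\|z_i(u)-w_i/\sqrt n\|^2=o_p(1). \tag{A-3}$$

Finite second moments imply $\max_i\|w_i\|=o_p(\sqrt n)$ and $n^{-1}\sum_iw_i^{\otimes2}\xrightarrow{P}I$. The last two claims now follow from (A-3) by the triangle and Cauchy–Schwarz inequalities. $\square$

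**Lemma A.2.** *Assume (A)–(D) and fix $C$. With probability tending to one, $\lambda(\beta_u)$ exists, is unique and is continuously differentiable for $\|u\|\le C$. Moreover,*

$$\sqrt n\,\lambda(\beta_u)=I^{-1}\xi_n-u+o_p(1),\qquad \nabla_u\,l_e(\beta_u)=\xi_n-Iu+o_p(1). \tag{A-4}$$

*Proof.* Let $G(u,v)=\sum_i\log(1+v^\tau z_i)$. By Lemma A.1, the numbers $1+v^\tau z_i$ are $1+o_p(1)$ uniformly in $i$, while $\sum_i\|z_i\|^2$ and $\sum_i\|\dot z_i\|$ are $O_p(1)$. The identity $1/(1+y)=1-y/(1+y)$ and (A-1) therefore give

$$\nabla_vG=\sum_iz_i-\sum_i\frac{z_i^{\otimes2}v}{1+v^\tau z_i}=\xi_n-Iu-Iv+o_p(1), \tag{A-5}$$

$$\nabla_uG=\sum_i\frac{\dot z_i^\tau v}{1+v^\tau z_i}=-Iv+o_p(1). \tag{A-6}$$

Fix $\varepsilon>0$. Since $I$ is positive definite and $\xi_n=O_p(1)$, (A-5) yields an $R$ such that, for large $n$ and with probability at least $1-\varepsilon$, we have $v^\tau\nabla_vG<0$ whenever $\|v\|=R$ and $\|u\|\le C$. The maximum of $G(u,\cdot)$ over $\|v\|\le R$ is then attained at an interior critical point $v(u)$.

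By Lemma A.1 the $z_i$ span $\mathbb R^p$ with probability tending to one. The Hessian $-\sum_iz_i^{\otimes2}/(1+v^\tau z_i)^2$ is then negative definite on the whole convex domain of $G(u,\cdot)$. So the critical point is unique, it equals $\sqrt n\lambda(\beta_u)$, and it is continuously differentiable by the implicit function theorem.

Setting (A-5) to zero gives the first formula, as $\varepsilon$ is arbitrary. Finally, $l_e(\beta_u)=-G(u,v(u))$ and $\nabla_vG=0$ at $v(u)$. The chain rule and (A-6) give $\nabla_ul_e(\beta_u)=Iv(u)+o_p(1)$, which is the second formula. $\square$

*Proof of Theorem 2.1.* Separate the penalty on the zero coefficients by writing

$$f(u):=l_p(\beta_u)-l_p(\beta_0)=g(u)-n\sum_{j>q}p_n(|u_j|/\sqrt n).$$

For $j\le q$, the derivative of $np_n(|\beta_{0j}+u_j/\sqrt n|)$ in $u_j$ is $\sqrt n\,b_j+o(1)$, by (P1) and the mean value theorem. Put $\zeta_n=\xi_n-\sqrt n\,b=O_p(1)$. Lemma A.2, followed by integration from $g(0)=0$, gives

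$$\nabla g(u)=\zeta_n-Iu+o_p(1),\qquad g(u)=u^\tau\zeta_n-\tfrac12u^\tau Iu+o_p(1). \tag{A-7}$$

Let $C_n$ be the least positive integer $C$ such that $g$ is finite and continuous on $\|u\|\le C$ and negative on $\|u\|=C$. By (A-7), $C_n$ exists with probability tending to one and is $O_p(1)$. Since $f\le g$ and $f(0)=0$, the maximum of $f$ over $\|u\|\le C_n$ is attained at an interior point $\hat u$. Then $\beta_{\hat u}$ is an MPELE. $\square$

### A.2 Proof of Theorem 2.2

*Part 1.* Let $u^0=(u_{(1)},0)$. By (A-7), $\nabla g=O_p(1)$. So if $0<\|u_{(2)}\|<\sqrt n\epsilon_n$ and $0<s\le1$, then (P2) gives

$$\frac{d}{ds}f\big(u^0+s(u-u^0)\big)\le O_p(1)\,\|u-u^0\|-m_n\|u_{(2)}\|. \tag{A-8}$$

Here $\|u-u^0\|=\|u_{(2)}\|$ and $m_n\to\infty$. Hence, with probability tending to one, $f$ increases strictly along the segment from $u$ to $u^0$, for all such $u$ in any given ball of radius $O_p(1)$ about the origin. None of these $u$ is a local maximizer. If $\sqrt n\epsilon_n\to\infty$, it follows that every MPELE is sparse.

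For general $\epsilon_n$, let $\hat u$ maximize $f$ over $\{u:\|u\|\le C_n,\ u_{(2)}=0\}$. As before, $\|\hat u\|<C_n$. Every $u$ close enough to $\hat u$ satisfies $f(u)\le f(u^0)\le f(\hat u)$. Thus $\beta_{\hat u}$ is a sparse MPELE.

*Part 2.* Let $\hat\beta$ be a sparse MPELE and $\hat u=\sqrt n(\hat\beta-\beta_0)$. With probability tending to one, $\hat u_{(2)}=0$ and the first $q$ coordinates of $\nabla g(\hat u)$ vanish. By (A-7),

$$I_1\hat u_{(1)}+\sqrt n\,b_{(1)}=\xi_{n(1)}+o_p(1). \tag{A-9}$$

Add $\Sigma_1\hat u_{(1)}=o_p(1)$ to the left side and apply (2.1).

*Part 3.* By (A-9), $\hat u=J(\xi_n-\sqrt n\,b)+o_p(1)$. The first formula in (A-4) becomes

$$\sqrt n(\hat\lambda-Jb)=(I^{-1}-J)\xi_n+o_p(1).$$

Since $JIJ=J$, the limiting covariance is $(I^{-1}-J)I(I^{-1}-J)=I^{-1}-J$. $\square$

### A.3 Proof of Theorem 2.3

Let $K=\ker L$ and $\mathcal S=\{u:u_{(2)}=0\}$. Because $L\beta_0=0$, the restriction $L\beta_u=0$ means $u\in K$. For $u\in K$, now let $u^0$ be the orthogonal projection of $u$ onto $K\cap\mathcal S$. The linear map $u\mapsto u-u^0$ on $K$ vanishes whenever $u_{(2)}=0$, so $\|u-u^0\|\le c\|u_{(2)}\|$ for a constant $c$. The right side of (A-8) is thus still negative with probability tending to one. The segment from $u$ to $u^0$ stays in $K$ and in the ball of radius $\|u\|$. The proof of part 1 of Theorem 2.2 therefore applies within $K$.

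Put $y_n=I^{-1/2}\xi_n$, which is asymptotically standard normal. Since $a_n=o(n^{-1/2})$, we may replace $\zeta_n$ by $\xi_n$ in (A-7). Suppose that $u=O_p(1)$ is a critical point of $g$ on a fixed subspace $F$, and let $P_F$ be the orthogonal projection onto $I^{1/2}F$. The two parts of (A-7) give, in turn,

$$I^{1/2}u=P_Fy_n+o_p(1),\qquad 2g(u)=\|P_Fy_n\|^2+o_p(1).$$

Since $f=g$ on $\mathcal S$, this applies to $\hat\beta$ with $F=\mathcal S$ and to $\tilde\beta$ with $F=K\cap\mathcal S$. Subtracting,

$$2\{l_p(\hat\beta)-l_p(\tilde\beta)\}=\|(P_{\mathcal S}-P_{K\cap\mathcal S})y_n\|^2+o_p(1).$$

The matrix on the right is an orthogonal projection of rank $q-\dim(K\cap\mathcal S)=r$, so the limit is $\chi_r^2$. $\square$

## References

- Andersen PK, Gill RD (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.
- Chang J, Tang CY, Wu TT (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* 46, 3185–3216. See Condition 2 and Proposition 2 of arXiv:1704.00566.
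- Chaudhuri S, Mondal D, Yin T (2017). Hamiltonian Monte Carlo sampling in Bayesian empirical likelihood computation. *J. R. Stat. Soc. B* 79, 293–320.
- Cox DR (1972). Regression models and life-tables (with discussion). *J. R. Stat. Soc. B* 34, 187–220.
- Fan J, Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.
- Fan J, Li R (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* 30, 74–99.
- Hjort NL, McKeague IW, Van Keilegom I (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37, 1079–1111.
- Hjort NL, McKeague IW, Van Keilegom I (2018). Hybrid combinations of parametric and empirical likelihoods. *Statist. Sinica* 28, 2389–2407. arXiv:2602.18651.
- Leng C, Tang CY (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* 99, 703–716.
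- Lenglart E (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13, 171–179.
- Lin DY, Wei LJ (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* 84, 1074–1078.
- Owen AB (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.
- Qin J, Lawless J (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* 22, 300–325.
- Sun Y, Sundaram R, Zhao Y (2009). Empirical likelihood inference for the Cox model with time-dependent coefficients via local partial likelihood. *Scand. J. Statist.* 36, 444–462.
- Tang CY, Leng C (2010). Penalized high-dimensional empirical likelihood. *Biometrika* 97, 905–920.
- Tang N, Yan X, Zhao X (2020). Penalized generalized empirical likelihood with a diverging number of general estimating equations for censored data. *Ann. Statist.* 48, 607–627.
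- Tibshirani R (1997). The lasso method for variable selection in the Cox model. *Statist. Med.* 16, 385–395.
- Wang D, Wu TT, Zhao Y (2019). Penalized empirical likelihood for the sparse Cox regression model. *J. Statist. Plann. Inference* 201, 71–85.
- Zhang HH, Lu W (2007). Adaptive lasso for Cox's proportional hazards model. *Biometrika* 94, 691–703.
- Zhao Y, Jinnah A (2012). Inference for Cox's regression models via adjusted empirical likelihood. *Comput. Statist.* 27, 1–12.
- Zheng M, Yu W (2013). Empirical likelihood method for multivariate Cox regression. *Comput. Statist.* 28, 1241–1267.
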